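# Deterministic Adam-Inspired Acceleration without a Trajectory Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Chen and Xu proved an $O(k^{-2})$ rate for Adam-HNAG and Adam-HNAG-s under three conditions on the run: a trajectory bound, a consistency condition, and acceptance of the exact adaptive steps. We show that the first condition cannot simply be deleted, because both methods can cycle on a smooth strongly convex function. We then let the radius grow with the metric and stiffen the metric outside that radius. The modified methods satisfy a Lyapunov contraction with no trajectory bound. With explicit steps, the synchronous one converges at rate $O(k^{-2})$ under none of the three conditions, without knowing the smoothness constant or the distance to a minimizer. For a suitable radius, its rate constant pairs the sorted coordinatewise smoothness constants with the sorted coordinatewise distances. Up to an absolute factor, this constant never exceeds those of Nesterov's method and accelerated AdaGrad, and it can be smaller than both by a factor of order $\sqrt d/\log d$. A self-tuning version attains it up to logarithmic factors.

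## 1. Introduction

Adam [1] combines momentum with a diagonal preconditioner driven by squared gradients. Yu, Chen and Xu [2] joined this feedback to the Hessian-driven Nesterov accelerated gradient (HNAG) method [3] for the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is convex and $L$-smooth and has a minimizer $x^\star$. Their methods use steps $\alpha_k,\eta_k>0$, diagonal metrics $P_k\succ0$, and a radius $R>0$. Let $\delta=1$ for Adam-HNAG and $\delta=0$ for its synchronous variant Adam-HNAG-s. Put $A_0=1$, $g_k=\nabla f(x_k)$, and

$$A_k=(1+\alpha_{k-1})A_{k-1},\quad a_k=A_k-A_{k-1},\quad b_k=a_kg_k,\quad Q_k=A_kP_k,\quad \theta_k=\eta_kA_{k-\delta}.$$

In these variables, both methods start from $x_0^+=x_0-\eta_0P_0^{-1}g_0$ and read

$$\left\{\begin{aligned}
A_kx_k&=A_{k-1}x_{k-1}^++a_ky_{k-1},\\
R^2(Q_k-Q_{k-1})&=Q_{k-\delta}^{-1}\operatorname{diag}(b_{k,1}^2,\dots,b_{k,d}^2),\\
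Q_{k-\delta}(y_k-y_{k-1})&=-b_k,\\
x_k^+&=x_k-\theta_kQ_{k-\delta}^{-1}g_k .
\end{aligned}\right.\tag{2}$$

With $P_{-1}=P_0$, the step and the energy used in [2] are

$$\bar\eta_k=\frac1L\,\frac{\|g_k\|^2_{P_{k-\delta}^{-1}}}{\|g_k\|^2_{P_{k-\delta}^{-2}}},\qquad \mathcal E_k=f(x_k^+)-f(x^\star)+\frac12\|y_k-x^\star\|_{P_k}^2 .$$

Theorems 3.1 and 4.1 of [2] give $\mathcal E_k\le\mathcal E_0/A_k$ for $\eta_k=\bar\eta_k$ and $\alpha_k\le\sqrt{\eta_k/2}$, provided that

$$\sup_k\|y_k-x^\star\|_\infty\le R,\tag{3}$$

$$2\alpha_{k-1}^2\le\eta_k(1+\alpha_{k-1})^{2-\delta}\qquad(k\ge1).\tag{4}$$

The rate $O(k^{-2})$ follows if, in addition, $\alpha_k=\sqrt{\eta_k/2}$ is accepted at every iteration. Removing the trajectory bound (3) is left open there.

Condition (3) can be enforced by projection onto a box known to contain $x^\star$ [2]. The methods have since been extended to stochastic gradients [4, 5]. The rates in [5] allow prescribed steps, but still use $L$ and such a projection.

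Accelerated versions of AdaGrad [6] are also close to (2); see [7, 8, 9, 10, 11, 12]. Call $\Lambda=\operatorname{diag}(L_1,\dots,L_d)\succ0$ *admissible* if $f$ is $1$-smooth in the norm $\|\cdot\|_\Lambda$. For example, $LI$ is admissible. For diagonal preconditioners and exact gradients, Kovalev [11, Theorem 5] obtains the rate $O(R^2\operatorname{tr}\Lambda/k^2)$ without knowing $\Lambda$, but a radius $R\ge\|y_0-x^\star\|_\infty$ must be supplied. Liu et al. [13] obtain acceleration on all of $\mathbb R^d$ with scalar adaptive steps. Adaptive acceleration in other norms is studied in [14, 15].

The difficulty is that an increase of the metric adds $\frac12\|y-x^\star\|^2_{Q_k-Q_{k-1}}$ to the scaled energy, and this term is unbounded in $y$. A related failure is known in online learning [16]. We use a metric whose increments are supported in a bounded region, so that their cost is bounded uniformly in $y$. The region grows with the metric and need not contain $x^\star$. Two earlier ideas are related: the modified exponent of the gradient accumulator in [13], and the trade-off between an unknown distance and an unknown gradient bound in [17].

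Let $\Delta_i=|y_{0,i}-x_i^\star|$, write $L_{(1)}\ge\dots\ge L_{(d)}$ and $\Delta_{(1)}\ge\dots\ge\Delta_{(d)}$ for the sorted values, and set

$$\mathcal C=\sum_{j=1}^dL_{(j)}\Delta_{(j)}^2 .\tag{5}$$

We prove three things.

(i) For the modified versions of both methods, the product contraction holds without (3), after a finite constant is added to $\mathcal E_0$ (Theorem 3.1).

(ii) With explicit steps and one gradient per iteration, the modified synchronous method has rate $O(k^{-2})$ with no condition on the run (Theorem 3.2). A radius profile depending only on the two sorted lists gives the bound $160\,\mathcal C/(k+1)^2$. Without those lists, $O(\sqrt{\mathcal C/\epsilon})$ evaluations, up to logarithmic factors, suffice for accuracy $\epsilon$ (Theorem 4.1).

(iii) Some modification is necessary: Theorems 3.1 and 4.1 of [2] become false if (3) is deleted (Theorem 5.1).

To compare (ii) with earlier guarantees, note that Hölder's inequality gives

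$$\mathcal C\le\|(L_i)_i\|_p\,\|y_0-x^\star\|_{2p'}^2,\qquad 1\le p\le\infty,\quad \tfrac1p+\tfrac1{p'}=1.$$

For $p=\infty$ this is the Euclidean constant of Nesterov's method [18], on which the rate in [2] does not improve. For $p=1$ it is the constant of [11] with the best possible radius. If $L_i=\Delta_i^2=i^{-1/2}$, both are at least $\sqrt d$, while $\mathcal C\le1+\ln d$. We know of no earlier published bound of the form (5) for unknown $\Lambda$.

Throughout, $\|x\|_M^2=\langle Mx,x\rangle$, $t_+=\max\{t,0\}$, $F=f-f(x^\star)$, and $q_{k,i}=(Q_k)_{ii}$. The Bregman divergence is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. For admissible $\Lambda$ we have [18, Theorem 2.1.5]

$$\tfrac12\|\nabla f(x)-\nabla f(y)\|_{\Lambda^{-1}}^2\le D_f(x,y)\le\tfrac12\|x-y\|_\Lambda^2 .\tag{6}$$

Section 2 introduces the metric and treats the flow. Section 3 analyzes the discrete schemes, and Section 4 gives the self-tuning version. Section 5 returns to the original methods, and Section 6 concludes.

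## 2. Flow and Energy Decay

This section defines the new metric and shows in continuous time how it replaces the trajectory bound. In Sections 2–4 we translate coordinates so that $y_0=0$. Thus $\Delta_i=|x_i^\star|$.

### 2.1. Adam-HNAG flow with a growing radius

A *radius profile* is any nondecreasing function $R:[0,\infty)\to[0,\infty)$ with $R(q)\to\infty$ as $q\to\infty$. Define

$$\Phi(q)=\int_0^qR(r)^2\,dr,\qquad H_q(u)=q+\int_q^\infty\mathbf 1\{R(r)<2|u|\}\,dr .\tag{7}$$

The function $\Phi$ is convex and $\Phi(0)=0$. The local metric $H_q(u)$ is finite, equals $q$ for $|u|\le R(q)/2$, and tends to infinity with $|u|$. For example,

$$R(q)^2=cq\quad\text{gives}\quad\Phi(q)=\tfrac12cq^2,\qquad H_q(u)=\max\{q,4u^2/c\}.\tag{8}$$

A constant radius would make $H_q$ infinite outside $[-R/2,R/2]$. This limiting case corresponds to the projection in [2].

For a continuous function $\beta(t)>0$, consider the flow

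$$\left\{\begin{aligned}
x'&=y-x-\beta e^tQ^{-1}\nabla f(x),\\
H_{q_i}(y_i)\,y_i'&=-e^t\partial_if(x),\\
R(q_i)^2q_i'&=2\beta e^{2t}(\partial_if(x))^2/q_i,
\end{aligned}\right.\qquad Q=\operatorname{diag}(q_i),\quad Q(0)=Q_0\succ0 .\tag{9}$$

Replacing $H_q$ by $q$ and $R(q)$ by a constant $R$ gives the flow of [2] with $P=e^{-t}Q$ and $\gamma=2\beta/R^2$.

### 2.2. Energy decay

We measure the distance to $x^\star_i$ by the Bregman divergence associated with $H_q$,

$$B_i(q,u)=\int_u^{x_i^\star}(x_i^\star-v)H_q(v)\,dv\ \ge\ \frac q2(u-x_i^\star)^2 .\tag{10}$$

We also set

$$\Gamma_i(q,\bar q)=\frac12\int_q^{\bar q}\Big(\Delta_i+\frac{R(r)}2\Big)^2dr,\qquad
\psi_i(q)=\int_q^\infty\Big(\Delta_i^2-\frac{R(r)^2}4\Big)_+dr,\qquad \Psi=\sum_{i=1}^d\psi_i(q_{0,i}).$$

The constant $\Psi$ is finite for every radius profile.

**Lemma 2.1 (Cost of a metric increase).** *For $0\le q\le\bar q$ and every $u\in\mathbb R$,*

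$$B_i(\bar q,u)-B_i(q,u)\le\Gamma_i(q,\bar q),\tag{11}$$

$$B_i(q,0)+\Gamma_i(q,\bar q)\le\frac q2\Delta_i^2+\psi_i(q)+\frac12\big(\Phi(\bar q)-\Phi(q)\big).\tag{12}$$

*Proof.* Let $V$ be the segment between $u$ and $x_i^\star$. By (7) and Fubini's theorem, the left side of (11) equals

$$\int_q^{\bar q}\int_V|x_i^\star-v|\,\mathbf 1\{|v|\le R(r)/2\}\,dv\,dr .$$

On $V$ the map $v\mapsto|x_i^\star-v|$ is an isometry, and the indicator confines its values to $[0,\Delta_i+R(r)/2]$. This proves (11).

Fubini's theorem also gives

$$B_i(q,0)=\frac q2\Delta_i^2+\frac12\int_q^\infty\Big(\Delta_i-\frac{R(r)}2\Big)_+^2dr .$$

For $r\in[q,\bar q]$, writing $R=R(r)$, use

$$\tfrac12(\Delta_i-R/2)_+^2+\tfrac12(\Delta_i+R/2)^2\le(\Delta_i^2-R^2/4)+R^2/2 .$$

For $r>\bar q$, use $\frac12(\Delta_i-R/2)_+^2\le(\Delta_i^2-R^2/4)_+$. Integration gives (12). ∎

**Theorem 2.1 (Energy decay without a trajectory bound).** *Let the radius profile be continuous and strictly increasing. Along every $C^1$ solution of (9), the energy $\mathcal E(t)=F(x)+\frac12\|y-x^\star\|^2_{e^{-t}Q}$ satisfies*

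$$\mathcal E(t)\le(\mathcal E(0)+\Psi)e^{-t}.$$

*Proof.* The assumption on the profile makes each $B_i$ continuously differentiable. Convexity and (9) give

$$\frac d{dt}\big(e^tF(x)\big)\le e^t\langle\nabla f(x),y-x^\star\rangle-\frac12\sum_i\frac d{dt}\Phi(q_i).$$

Since $q_i'\ge0$, equations (9) and (11) give

$$\frac d{dt}B_i(q_i,y_i)\le-e^t\partial_if(x)(y_i-x_i^\star)+\frac d{dt}\Gamma_i(q_{0,i},q_i).$$

Add these inequalities, integrate, and apply (12). The result is $e^tF(x)+\sum_iB_i(q_i,y_i)\le\mathcal E(0)+\Psi$. Now use (10). ∎

## 3. Schemes and Convergence Analysis

This section discretizes (9). We first keep the step rule of [2] and remove the trajectory bound. We then choose explicit steps and remove the remaining conditions.

### 3.1. Scheme

We change only the two middle equations of (2):

$$\left\{\begin{aligned}
A_kx_k&=A_{k-1}x_{k-1}^++a_ky_{k-1},\\
\Phi(q_{k,i})-\Phi(q_{k-1,i})&=b_{k,i}^2/q_{k-\delta,i},\\
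\int_{y_{k-1,i}}^{y_{k,i}}H_{q_{k-\delta,i}}(u)\,du&=-b_{k,i},\\
x_k^+&=x_k-\theta_kQ_{k-\delta}^{-1}g_k .
\end{aligned}\right.\tag{13}$$

If $b_{k,i}=0$, the $i$th entries of $Q$ and $y$ are left unchanged, and quotients with numerator zero are read as zero. Otherwise the second equation has a unique solution $q_{k,i}>q_{k-1,i}$, and the third has a unique solution $y_{k,i}$. For $\delta=0$ this remains true when $Q_0=0$. For the profile (8), each scalar equation is piecewise polynomial of degree at most three, so an iteration costs one gradient and $O(d)$ further operations.

### 3.2. An auxiliary estimate for the $y$-update

**Lemma 3.1.** *For every $n\ge1$, the scheme (13) satisfies*

$$\sum_{k=1}^n\langle b_k,y_{k-1}-x^\star\rangle+\sum_iB_i(q_{n,i},y_{n,i})\le\frac12\|y_0-x^\star\|_{Q_0}^2+\Psi+\sum_{k=1}^n\|b_k\|^2_{Q_{k-\delta}^{-1}} .$$

*Proof.* Fix a coordinate, drop its index, and write $\hat q=q_{k-\delta}$. The third equation of (13) and $H_{\hat q}\ge\hat q$ give

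$$\begin{aligned}
B(\hat q,y_{k-1})-B(\hat q,y_k)&=b_k(y_k-x^\star)+\int_{y_{k-1}}^{y_k}(y_k-v)H_{\hat q}(v)\,dv\\
&\ge b_k(y_k-x^\star)+\frac{\hat q}2(y_k-y_{k-1})^2\ \ge\ b_k(y_{k-1}-x^\star)-\frac{b_k^2}{2\hat q}.
\end{aligned}$$

By (11) with $u=y_{k-1+\delta}$, the left side is at most

$$B(q_{k-1},y_{k-1})-B(q_k,y_k)+\Gamma(q_{k-1},q_k).$$

Summing over $k$, we obtain

$$\sum_{k=1}^nb_k(y_{k-1}-x^\star)+B(q_n,y_n)\le B(q_0,0)+\Gamma(q_0,q_n)+\frac12\sum_{k=1}^n\frac{b_k^2}{q_{k-\delta}} .$$

Apply (12), use $\Phi(q_n)-\Phi(q_0)=\sum_kb_k^2/q_{k-\delta}$, and sum over the coordinates. ∎

### 3.3. Lyapunov contraction

**Theorem 3.1 (Contraction without a trajectory bound).** *Run (13) with $\delta\in\{0,1\}$, any radius profile, $A_0=1$, any $x_0^+$, and diagonal $Q_0=P_0\succ0$. Suppose that $0<\eta_k\le\bar\eta_k$ and (4) hold for every $k\ge1$ with $g_k\ne0$. Then*

$$\mathcal E_n\le(\mathcal E_0+\Psi)\prod_{j=0}^{n-1}\frac1{1+\alpha_j}\qquad(n\ge1).$$

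*Proof.* Convexity and the first equation of (13) give

$$A_kF(x_k)-A_{k-1}F(x_{k-1}^+)\le\langle g_k,\,A_{k-1}(x_k-x_{k-1}^+)+a_k(x_k-x^\star)\rangle=\langle b_k,y_{k-1}-x^\star\rangle .$$

By $L$-smoothness and $\eta_k\le\bar\eta_k$,

$$f(x_k^+)-f(x_k)\le-\frac{\eta_k}2\|g_k\|^2_{P_{k-\delta}^{-1}}=-\frac{\theta_k}2\|g_k\|^2_{Q_{k-\delta}^{-1}} .$$

Condition (4) is equivalent to $2a_k^2\le A_k\theta_k$. Hence

$$A_kF(x_k^+)-A_{k-1}F(x_{k-1}^+)\le\langle b_k,y_{k-1}-x^\star\rangle-\|b_k\|^2_{Q_{k-\delta}^{-1}} .\tag{14}$$

This also holds when $g_k=0$. Summing (14) and applying Lemma 3.1 and (10) gives $A_n\mathcal E_n\le\mathcal E_0+\Psi$. ∎

If $R(q_{0,i})\ge2\Delta_i$ for all $i$, then $\Psi=0$ and the conclusion is exactly that of [2]. A radius that starts too small affects only the constant.

### 3.4. Explicit parameters and the accelerated rate

We now take $\delta=0$, $a_k^2=A_k$ and $\theta_k=2$. Then $2a_k^2=A_k\theta_k$, which is the coupling also used in [5]. We no longer require $\eta_k\le\bar\eta_k$, so the step from $x_k$ to $x_k^+$ may increase $f$.

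> **Algorithm 1 (Adam-HNAG-s with a growing radius).**
> Input: a starting point $y_0$, taken as the origin, and a radius profile.
> 1. Set $A_0=0$, $Q_0=0$ and $x_0^+=y_0$.
> 2. For $k=1,2,\dots$, set $a_k=\frac12\big(1+\sqrt{1+4A_{k-1}}\big)$ and $A_k=A_{k-1}+a_k$, and perform (13) with $\delta=0$ and $\theta_k=2$.

These are Nesterov's weights. They increase and satisfy $A_k=a_k^2\ge(k+1)^2/4$. Write $s_k=Q_k^{-1}b_k$.

The next lemma controls the steps taken while the metric is too small. Splitting a sum at the time the metric passes the smoothness constant is a standard device [8]. Absorbing gradient differences by Bregman divergences, as we do afterwards, is also used in [11].

**Lemma 3.2.** *Fix a coordinate of Algorithm 1 and drop its index. Let $v_1,\dots,v_n\in\mathbb R$ satisfy $|v_k|\le|b_k|+|b_{k+1}|$ for $k<n$. Then, for every $M>0$,*

$$\sum_{k=1}^n\Big(2v_ks_k-\frac{v_k^2}{2M}\Big)\le\Phi(q_n)+5\Phi(2M).$$

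*Proof.* Put $e_k=\Phi(q_k)-\Phi(q_{k-1})=b_ks_k=q_ks_k^2$. If $s_k\ne0$, then

$$s_k^2\le\Phi(q_k)/q_k\le R(q_k)^2 .\tag{15}$$

Let $p\in\{0,\dots,n\}$ be the last index with $q_p\le2M$. Maximizing over $v_k$ shows that the $k$th summand is at most $2Ms_k^2$. For $k>p$ this is at most $e_k$. For $k=p\ge1$ it is at most $\Phi(2M)$, by (15) and the monotonicity of $\Phi(q)/q$.

For $1\le k<p$, (15) and the monotonicity of $R$ give

$$q_{k+1}s_k^2=e_k+(q_{k+1}-q_k)s_k^2\le e_k+e_{k+1}.$$

Since $b_{k+1}^2=q_{k+1}e_{k+1}$, it follows that

$$|b_{k+1}s_k|\le\sqrt{e_{k+1}(e_k+e_{k+1})}\le e_{k+1}+\tfrac12e_k .$$

Thus $2|v_ks_k|\le3e_k+2e_{k+1}$, and the summands with $k<p$ total at most $5\Phi(q_p)$. The whole sum is therefore at most

$$\Phi(q_n)-\Phi(q_p)+\Phi(2M)+5\Phi(q_p)\le\Phi(q_n)+5\Phi(2M).\qquad∎$$

For a run of length $n$, put $\tilde x_k=x_{k+1}$ for $k<n$ and $\tilde x_n=x_n^+$. Define the computable quantities

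$$v_k=a_k\big(g_k-\nabla f(\tilde x_k)\big),\qquad S_i=\sum_{k=1}^nv_{k,i}^2,\qquad\Theta=2\sum_{k=1}^nA_kD_f(x_k,\tilde x_k).$$

By (6), every admissible $\Lambda$ satisfies

$$\sum_iS_i/L_i\le\Theta .\tag{16}$$

Smoothness enters the analysis only through this inequality, a fact we exploit in Section 4.

**Lemma 3.3.** *Let $\hat L_1,\dots,\hat L_d$ be any positive numbers with $\sum_iS_i/\hat L_i\le\Theta$. Then Algorithm 1 satisfies*

$$A_nF(x_n^+)+\sum_iB_i(q_{n,i},y_{n,i})\le\Psi+5\sum_i\Phi(2\hat L_i).$$

*Proof.* Set $J_0=0$ and

$$J_k=A_k\langle\nabla f(\tilde x_k),x_k^+-x_k\rangle-A_kD_f(x_k,\tilde x_k)\qquad(1\le k\le n).$$

For $2\le k\le n$, the definition of $D_f$, convexity, and the first equation of (13) give

$$\begin{aligned}
A_kF(x_k)-A_{k-1}F(x_{k-1})&\le A_{k-1}\big(\langle g_k,x_k-x_{k-1}\rangle-D_f(x_{k-1},x_k)\big)+a_k\langle g_k,x_k-x^\star\rangle\\
&=\langle b_k,y_{k-1}-x^\star\rangle+J_{k-1}.
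\end{aligned}$$

Since $x_1=y_0$, we also have $A_1F(x_1)\le\langle b_1,y_0-x^\star\rangle$. Finally, $A_nF(x_n^+)-A_nF(x_n)=J_n$. Summing,

$$A_nF(x_n^+)\le\sum_{k=1}^n\langle b_k,y_{k-1}-x^\star\rangle+\sum_{k=1}^nJ_k .$$

Because $A_k=a_k^2$ and $\theta_k=2$, the first term of $J_k$ equals $-2\langle b_k-v_k,s_k\rangle$. Moreover, $\sum_kb_{k,i}s_{k,i}=\Phi(q_{n,i})$. Lemma 3.1 with $Q_0=0$ and the assumption on $\hat L$ now yield

$$A_nF(x_n^+)+\sum_iB_i(q_{n,i},y_{n,i})\le\Psi+\sum_i\Big[-\Phi(q_{n,i})+\sum_{k=1}^n\Big(2v_{k,i}s_{k,i}-\frac{v_{k,i}^2}{2\hat L_i}\Big)\Big].$$

For $k<n$ we have $|v_{k,i}|\le|b_{k,i}|+|b_{k+1,i}|$, since $a_k\le a_{k+1}$. Lemma 3.2 bounds each bracket by $5\Phi(2\hat L_i)$. ∎

**Theorem 3.2 (Unconditional accelerated rate).** *For every radius profile, every minimizer $x^\star$, every admissible $\Lambda$, and every $n\ge1$, Algorithm 1 satisfies*

$$f(x_n^+)-f(x^\star)\le\frac4{(n+1)^2}\sum_{i=1}^d\left[\int_0^\infty\Big(\Delta_i^2-\frac{R(q)^2}4\Big)_+dq+5\int_0^{2L_i}R(q)^2\,dq\right].\tag{17}$$

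*The right side is finite, and the sequence $(y_n)$ is bounded. For the profile*

$$R(q)^2=4\max\{\Delta_{(j)}^2:2L_{(j)}\le q\}+(q-2L_{(1)})_+,\qquad\max\varnothing=0,\tag{18}$$

*we have*

$$f(x_n^+)-f(x^\star)\le\frac{160}{(n+1)^2}\sum_{j=1}^dL_{(j)}\Delta_{(j)}^2 .\tag{19}$$

*Proof.* By (16), Lemma 3.3 applies with $\hat L_i=L_i$. This gives (17). It also bounds $B_i(0,y_{n,i})\le B_i(q_{n,i},y_{n,i})$ uniformly in $n$. Since $B_i(0,u)\to\infty$ as $|u|\to\infty$, the sequence $(y_n)$ is bounded.

In (17), the distances and the smoothness constants appear in separate sums, so each list may be sorted on its own. The profile (18) satisfies $R(q)^2\le4\Delta_{(j)}^2$ for $q<2L_{(j)}$ and $R(q)^2\ge4\Delta_{(j)}^2$ for $q\ge2L_{(j)}$. Hence the $j$th bracket after sorting equals

$$\int_0^{2L_{(j)}}\Big(\Delta_{(j)}^2+\frac{19}4R(q)^2\Big)dq\le40L_{(j)}\Delta_{(j)}^2 .$$

This proves (19). ∎

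**Remark 3.1.** The profile (8) uses no information about $f$. For every $c>0$, (17) becomes

$$f(x_n^+)-f(x^\star)\le\frac{8c^{-1}\|y_0-x^\star\|_4^4+40c\sum_iL_i^2}{(n+1)^2}.$$

For $L_i=\Delta_i^2=i^{-1/2}$ and $c=1$, the right side is at most $48(1+\ln d)/(n+1)^2$. The Euclidean and AdaGrad guarantees are of order $\sqrt d/n^2$ for these data.

**Remark 3.2.** For $\Lambda=LI$ we have $\mathcal C=L\|y_0-x^\star\|^2$. The classical lower bound of order $L\|y_0-x^\star\|^2/n^2$ in high dimension [19] therefore shows that (19) is optimal, up to an absolute factor, among bounds depending only on $\mathcal C$ and $n$.

## 4. A Self-Tuning Version

The profile (18) depends on unknown data. This section builds a profile from the observed quantities $S_i$ and $\Theta$ instead. As in universal gradient methods [20], the target accuracy is an input.

### 4.1. Scheme

Let $m=1+\lfloor\log_2d\rfloor$. For $0\le s<m$, let $I_s=\{j\le d:2^s\le j<2^{s+1}\}$. The method keeps an estimate $M_s$ of $L_{(2^s)}$.

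> **Algorithm 2.**
> Input: $y_0$, an accuracy $\epsilon>0$, and a guess $\underline L>0$. Set $n=1$ and $M_s=\underline L$ for all $s$. Repeat:
> 1. Set $\lambda_s=2mM_s$, $\lambda_*=\max_s\lambda_s$, $K=\epsilon A_n/(6m)$, and
> $$\tau(q)=\begin{cases}\max\{2^s\lambda_s:\lambda_s\ge q\},&q\le\lambda_*,\\ \lambda_*^2/q,&q>\lambda_*.\end{cases}$$
> 2. Run $n$ steps of Algorithm 1 from $y_0$ with $R(q)^2=K/\tau(q)$.
> 3. Sort $S_{(1)}\ge\dots\ge S_{(d)}$ and set $w_s=\Theta^{-1}\sum_{j\in I_s}S_{(j)}$, or $w_s=0$ if $\Theta=0$.
> 4. If $w_s\le M_s$ for all $s$, *accept*: record $x_n^+$ and double $n$. Otherwise *reject*: double every $M_s$ with $w_s>M_s$.

The function $\tau$ is positive, nonincreasing, and tends to zero, so $R$ is a radius profile. At any time, the output is the recorded point with the smallest value of $f$. The method does not provide a stopping certificate.

### 4.2. Convergence analysis

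**Theorem 4.1 (Self-tuning complexity).** *For every minimizer $x^\star$ and every admissible $\Lambda\succeq\underline LI$, Algorithm 2 records a point $x$ with $f(x)-f(x^\star)\le\epsilon$ within*

$$2\Big(1+40m\sqrt{\mathcal C/\epsilon}\Big)\Big(2+m+m\log_2\frac{L_{(1)}}{\underline L}\Big)$$

*evaluations of $(f,\nabla f)$.*

*Proof.* We first count rejections. By (16) and the rearrangement inequality,

$$\Theta\ge\sum_j\frac{S_{(j)}}{L_{(j)}}\ge\frac1{L_{(2^s)}}\sum_{j\in I_s}S_{(j)} .$$

Thus $w_s\le L_{(2^s)}$, and $M_s$ is doubled only when $M_s<L_{(2^s)}$. So there are at most $m(1+\log_2(L_{(1)}/\underline L))$ rejections, and at all times

$$\lambda_s\le4mL_{(2^s)} .\tag{20}$$

Next consider an accepted run with $n\ge20m\sqrt{\mathcal C/\epsilon}$. Since $A_n\ge n^2/4$, we have $K\ge16m\,\mathcal C$. Set $\hat L_i=mM_s$ when the rank of $S_i$ lies in $I_s$. Acceptance gives $\sum_iS_i/\hat L_i\le\Theta$; if $\Theta=0$, then every $S_i$ vanishes by (16). For $q\le\lambda_s$ we have $\tau(q)\ge2^s\lambda_s$. Hence $\Phi(\lambda_s)\le2^{-s}K$, and

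$$\sum_i\Phi(2\hat L_i)\le\sum_s2^s\Phi(\lambda_s)\le mK .$$

To bound $\Psi$, fix $j$ and let $q>4mL_{(j)}$. By (20), any $s$ with $\lambda_s\ge q$ has $L_{(2^s)}>L_{(j)}$, and so $2^s<j$. For such $s$,

$$2^s\lambda_s\le4m\,2^sL_{(2^s)}\le4m\sum_{i\le j}L_{(i)} .$$

If there is no such $s$, then $\tau(q)\le\lambda_*\le4mL_{(1)}$. In either case,

$$\Delta_{(j)}^2\,\tau(q)\le4m\sum_{i\le j}L_{(i)}\Delta_{(i)}^2\le4m\,\mathcal C\le K/4 .$$

Therefore $R(q)^2\ge4\Delta_{(j)}^2$ for $q>4mL_{(j)}$, which gives $\Psi\le4m\,\mathcal C\le K/4$. Lemma 3.3 now yields

$$F(x_n^+)\le\frac{K/4+5mK}{A_n}\le\epsilon .$$

Let $\bar n\in\{1,2,4,\dots\}$ be least with $\bar n\ge20m\sqrt{\mathcal C/\epsilon}$, so that $\bar n\le1+40m\sqrt{\mathcal C/\epsilon}$. Up to the acceptance of a run of length $\bar n$, the accepted lengths sum to less than $2\bar n$, and each rejected run has length at most $\bar n$. A run of length $n$ uses $n+1\le2n$ evaluations. Adding these costs proves the theorem. ∎

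**Remark 4.1.** The condition $\Lambda\succeq\underline LI$ costs little. Replacing each $L_i$ by $\max\{L_i,\underline L\}$ preserves admissibility and adds at most $\underline L\|y_0-x^\star\|^2$ to $\mathcal C$. If $\underline L\le L_{(1)}/d$, this at most doubles $\mathcal C$. Any two points with different gradients supply such a guess, namely $\underline L=\|\nabla f(x)-\nabla f(x')\|/(d\|x-x'\|)$.

## 5. The Trajectory Bound for the Original Methods

This section concerns the unmodified recursion (2). Condition (3) holds automatically when $R$ is large relative to the unknown initial energy. For other radii, the methods can fail to converge.

### 5.1. A sufficient radius

**Proposition 5.1.** *Run (2) with $\eta_k=\bar\eta_k$ and assume (4). If $R^2\ge2\mathcal E_0/\lambda_{\min}(P_0)$, then (3) holds and $\mathcal E_k\le\mathcal E_0/A_k$ for all $k$.*

*Proof.* The proof of (14) uses only the first and last equations of the scheme, so it applies to (2). Combined with the middle equations of (2), it gives

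$$A_kF(x_k^+)+\tfrac12\|y_k-x^\star\|^2_{Q_{k-\delta}}\le A_{k-1}F(x_{k-1}^+)+\tfrac12\|y_{k-1}-x^\star\|^2_{Q_{k-\delta}}-\tfrac12R^2\operatorname{tr}(Q_k-Q_{k-1}).$$

Suppose that $A_{k-1}\mathcal E_{k-1}\le\mathcal E_0$. Then $\frac12\|y_{k-1+\delta}-x^\star\|^2_{Q_{k-1}}\le\mathcal E_0$; for $\delta=1$ this follows from the display. Since $Q_{k-1}\succeq P_0$, we get $\|y_{k-1+\delta}-x^\star\|\le R$. The display then implies

$$A_k\mathcal E_k-A_{k-1}\mathcal E_{k-1}\le\tfrac12\|y_{k-1+\delta}-x^\star\|^2_{Q_k-Q_{k-1}}-\tfrac12R^2\operatorname{tr}(Q_k-Q_{k-1})\le0 .$$

By induction, $A_k\mathcal E_k\le\mathcal E_0$ for all $k$, and this implies (3). ∎

### 5.2. A periodic orbit

**Theorem 5.1 (Failure without the trajectory bound).** *For each $\delta\in\{0,1\}$, there are $d$, $L$, $R$, a strongly convex $L$-smooth function $f$, initial data $x_0,y_0,P_0$, and $\alpha>0$ such that the run of (2) with $\eta_k=\bar\eta_k$ and $\alpha_k=\alpha$ has the following properties:*

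- *$\alpha=\sqrt{\eta_k/2}$ for all $k\ge\delta$, and $\alpha\le\sqrt{\eta_0/2}$;*
- *the consistency condition (4) holds at every step;*
- *$f(x_k^+)-f(x^\star)$ is a positive constant independent of $k$.*

The example has $x_0\ne y_0$ and a nonscalar $P_0$, both of which the theorems in [2] allow. Following the approach of Goujaud, Taylor and Dieuleveut to the heavy-ball method [21], we prescribe a symmetric cycle and then interpolate it. We use the theorem of Taylor, Hendrickx and Glineur [22, Theorem 4]: finitely many triples $(x_k,g_k,f_k)$ are points, gradients and values of a convex $L$-smooth function if and only if

$$f_j\ge f_k+\langle g_k,x_j-x_k\rangle+\frac1{2L}\|g_j-g_k\|^2\qquad\text{for all }j,k.\tag{21}$$

*Proof.* **Step 1: the orbit.** Let $N$ be a large even integer and $t\in[\frac12,2]$. Set

$$n=N^3,\quad d=2n(N^2+1),\quad\alpha=tN^{-4},\quad r=(1+\alpha)^{N^2},\quad\ell=\sum_{j\le0}r^j\sim N^2/t .$$

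All asymptotics are for $N\to\infty$, uniformly in $t$. Note that $\alpha n\to0$, $\ell/n\to0$ and $n/\ell^2\to0$, and that $r^{-n/4}$ is exponentially small in $N$. Put $\hat\alpha=\alpha(1+\alpha)^{\delta-1}$ and $\kappa=2\alpha/\hat\alpha\in[2,3]$.

Define $d$-periodic sequences by their values for $-2n<j\le d-2n$:

$$h_j=\begin{cases}-1,&-2n<j\le-n,\\1,&-n<j\le0,\\0,&j>0,\end{cases}\qquad
p_j=\hat\alpha r^\delta\begin{cases}r^j,&j\le0,\\(1+\alpha)^{-j},&j>0,\end{cases}$$

$$w_j=r^jh_j,\qquad Y_j=(n-|j+n|)_+,\qquad z_j=Y_j-\kappa h_j .$$

Since $r^{2n}=(1+\alpha)^{d-2n}$, the formula for $p_j$ also holds at $j=-2n$. Thus $Y_{j-1}-Y_j=h_j=\hat\alpha w_j/p_{j-\delta}$ for all $j$. Let

$$X_j=\alpha\sum_{i<j}(1+\alpha)^{i-j}z_i,\qquad\text{so that}\qquad(1+\alpha)X_{j+1}=X_j+\alpha z_j .\tag{22}$$

With $j$ ranging over one period, define

$$x_k=(X_{j+k})_j,\quad y_k=(Y_{j+k})_j,\quad g_k=(w_{j+k})_j,\quad P_k=\operatorname{diag}(p_{j+k})_j,$$

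$$R^2=\frac{((1+\alpha)r)^{1-\delta}}{(1+\alpha)r-1},\qquad L=\frac{\hat\alpha\|g_0\|_1}{4n\alpha^2}\sim\frac\ell{4\alpha n}.$$

We check that these sequences solve (2) if $g_k=\nabla f(x_k)$.

- The $y$-equation holds because $a_k/A_{k-\delta}=\hat\alpha$.
- The $j$th entry of $Q_k=(1+\alpha)^kP_k$ is multiplied by $(1+\alpha)r$ at step $k$ when $h_{j+k}\ne0$, and is unchanged otherwise. By the choice of $R$, this is the $Q$-equation.
- For $k\ge\delta$ we have $\bar\eta_k=\hat\alpha\|g_0\|_1/(2nL)=2\alpha^2$. Hence (4) holds and $x_k^+=(X_{j+k}-\kappa\alpha h_{j+k})_j$. The $x$-equation is then (22).
- For $\delta=1$, the convention $P_{-1}=P_0$ multiplies the lagged metric by $r$ on the support of $g_0$. This gives $\bar\eta_0=2r\alpha^2>2\alpha^2$ and the same formula for $x_0^+$.

Set $C(s)=\langle g_0,x_s\rangle=\sum_{-2n<j\le0}w_jX_{j+s}$. We will choose $t$ so that

$$C(0)-C(s)>\frac1{2L}\|g_0-g_s\|^2\qquad\text{for all }s\not\equiv0\pmod d.\tag{23}$$

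**Step 2: the choice of $t$.** Put $Z(s)=\sum_{-2n<j\le0}w_jz_{j+s}$ and $U(s)=C(s+1)-C(s)$. By (22),

$$(1+\alpha)C(s+1)=C(s)+\alpha Z(s).\tag{24}$$

For $-4n\le j\le0$, the earlier periods contribute an exponentially small amount to $X_j$, and the weights in the current period are $1+O(\alpha n)$. Therefore

$$X_j=\alpha\sum_{-2n<i<j}Y_i+o(\alpha n^2)\qquad(-4n\le j\le0).\tag{25}$$

The sum of $Y_i$ over one period is $n^2$. Also $\|g_0\|_1\sim\ell$, and all but a fraction $o(1)$ of this mass lies in $-\sqrt{n\ell}\le j\le0$. Hence

$$C(0)\sim C(-1)\sim\ell\alpha n^2\sim N^4 .$$

Directly from the definition of $z$,

$$Z(0)\sim Z(-1)\sim\sum_{j\le0}|j|r^j\sim N^4/t^2 .$$

By (24), $(1+\alpha)U(s)=\alpha(Z(s)-C(s))$. So $U(0)+U(-1)$ is positive at $t=\frac12$ and negative at $t=2$. By continuity, we may fix $t$ with $U(0)+U(-1)=0$.

**Step 3: short shifts.** The difference $z_i-z_{i-1}$ equals $-1$ for $-n+2\le i\le0$, equals $\kappa$ for $i=1$, and vanishes for $2\le i\le n$. It is bounded by $7$ in absolute value for all $i$. Let $|s|\le n/4$. The terms with $j\le-n/2$ contribute $O(\ell r^{-n/2})$ to $Z(s)-Z(s-1)$, so

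$$Z(s)-Z(s-1)=-\ell r^{-s_+}+\kappa r^{1-s}\mathbf 1\{s\ge1\}+O(\ell r^{-n/2})=-(1+o(1))\,\ell r^{-s_+}<0 .$$

Taking differences in (24) gives

$$(1+\alpha)U(s)=U(s-1)+\alpha\big(Z(s)-Z(s-1)\big).$$

At $s=0$ this yields $U(-1)=-U(0)\sim\alpha\ell/2$. For all $|s|\le n/4$ it yields $(1+\alpha)U(s)\le U(s-1)$. Since $\alpha n\to0$, we get $U(s)\le-\alpha\ell/3$ for $0\le s\le n/4$ and $U(s)\ge\alpha\ell/3$ for $-n/4\le s\le-1$. Thus

$$C(0)-C(s)\ge\alpha\ell|s|/3\qquad(|s|\le n/4).$$

**Step 4: long shifts.** For $n/4\le s<d-2n$, only indices $j\le-s$ contribute to $Z(s)$, so $Z(s)=o(1)$. By (24), $C(s+1)$ is a convex combination of $C(s)$ and $Z(s)$. Since $\alpha\ell n\sim N$ and $C(0)\sim N^4$, induction from Step 3 gives

$$C(s)\le C(0)-\alpha\ell n/12\qquad(n/4\le s\le d-2n).$$

For $-2n\le s\le-n/4$, (25) gives $|X_{j+s}|\le(\frac{31}{32}+o(1))\alpha n^2$ for $-2n<j\le0$. Hence $C(s)\le(\frac{31}{32}+o(1))C(0)$, and the same bound holds. Altogether,

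$$C(0)-C(s)\ge\frac{\alpha\ell}3\min\{|s|,n/4\}\qquad(-2n\le s\le d-2n).$$

The sequence $w$ is bounded by $1$ in absolute value, and its total variation over a period is at most $3$. Therefore

$$\|g_0-g_s\|^2\le2\|g_0-g_s\|_1\le\min\{6|s|,4\ell\}\le6\min\{|s|,n/4\}.$$

Since $1/L\sim4\alpha n/\ell=o(\alpha\ell)$, inequality (23) follows for large $N$.

**Step 5: the function.** By (23) and cyclic symmetry, the triples $(x_k,g_k,0)$, $0\le k<d$, satisfy (21) strictly for $j\ne k$. For small $\mu>0$, the triples $(x_k,g_k-\mu x_k,0)$ therefore satisfy (21) with constant $L-\mu$. Interpolate them, add $\frac\mu2\|x\|^2$, and average over all cyclic shifts of the coordinates.

The resulting function $f$ is $\mu$-strongly convex, $L$-smooth and shift-invariant, and $\nabla f(x_k)=g_k$ for all $k$. Its unique minimizer has equal coordinates. The points $x_k^+$ are shifts of one another, and by (25) their coordinates are not all equal. Hence $f(x_k^+)-f(x^\star)$ is a positive constant. ∎

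## 6. Conclusion

The trajectory bound cannot be deleted from the convergence theorems for Adam-HNAG and Adam-HNAG-s. It becomes unnecessary once the radius grows with the metric and the metric stiffens outside that radius. With explicit steps, the consistency and accepted-step conditions disappear as well, and so does the need to know $L$. The resulting rate constant $\sum_jL_{(j)}\Delta_{(j)}^2$ improves on both the Euclidean and the AdaGrad constants.

Attaining this constant without prior information costs logarithmic factors in Theorem 4.1, and we do not know whether they are necessary. The analysis assumes exact gradients and does not cover the original Adam recursion.
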